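# How Much Random Matrix Theory Does a Scaling Law Need? A Sharp Threshold for the Averaged Marchenko–Pastur Law with Bounded Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix models predict that noiseless ridge regression with eigenvalues $i^{-1-\gamma}$ and alignment coefficients $i^{-\delta}$, $\delta<1$, has risk $N^{-\alpha}$, where $\alpha=\gamma+\delta>0$. How closely must the data obey a random matrix law for this prediction to be safe? We answer this question for bounded labels and the averaged Marchenko–Pastur law, which concerns the covariates alone. If that law holds in expectation with error $O(n^{-\eta})$ at all sample sizes $n$, where $0\le\eta<1$, then the minimax risk has exact order

$$N^{-\alpha/(1+(\alpha-\eta)_+)},$$

and ridge regression with clipped predictions attains it. The predicted rate is therefore guaranteed exactly when $\eta\ge\alpha$. For $0<\eta<\alpha<1$ and $\eta\le1/2$, we also construct a single distribution on which the anisotropic law holds in mean, with the same accuracy, for every bounded linear task, and generalized cross-validation converges to the random matrix prediction. Yet optimally tuned ridge regression on this distribution is polynomially slower than predicted.

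## 1. Introduction

Wei, Hu and Steinhardt (2022) explain the scaling of regression on neural representations with two exponents: the eigendecay $\gamma$ and the alignment $\delta$. They estimate both from training data using a local Marchenko–Pastur law, and predict that the risk decays with exponent $\alpha=\gamma+\delta$. Their formal hypothesis asks for accuracy $N^{-1/2+o(1)}$ in every direction, while their evidence for it is that certain empirical curves nearly coincide. How far can the hypothesis be weakened? And does convergence to the law, at any rate, justify the predicted exponent?

These questions matter for their data. Classical theory, which needs no random matrix assumption, gives the exponent $\alpha/(1+\alpha)$. Table 1 shows that this fits their measurements about as well as $\alpha$ does. The measured exponents alone do not decide between the two.

| Configuration | $\hat\alpha/(1+\hat\alpha)$ | Measured | $\hat\alpha=\hat\gamma+\hat\delta$ |
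|---|---|---|---|
| F-MNIST / ResNet-18 init. | 0.163 | 0.166 | 0.195 |
| F-MNIST / ResNet-18 pretr. | 0.169 | 0.188 | 0.204 |
| CIFAR-10 / ResNet-18 init. | 0.062 | 0.059 | 0.066 |
| CIFAR-10 / ResNet-18 pretr. | 0.153 | 0.162 | 0.181 |
| CIFAR-100 / ResNet-34 init. | 0.016 | 0.014 | 0.016 |
| CIFAR-100 / ResNet-34 pretr. | 0.113 | 0.124 | 0.128 |
| Food-101 / ResNet-101 pretr. | 0.080 | 0.099 | 0.087 |
| Mean absolute error | 0.009 | | 0.013 |

*Table 1. The measured exponents and $\hat\alpha$ are from Table 3 of Wei et al. The measured Food-101 value is from their Table 2; their Table 3 prints 0.985, apparently in error.*

We determine what lies between these two exponents, for noiseless bounded labels and $\delta<1$. The deciding quantity is the accuracy $n^{-\eta}$ of the *averaged* law, a statement about the trace of the kernel resolvent. For $0\le\eta<1$, the minimax exponent is

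$$\rho:=\frac{\alpha}{1+(\alpha-\eta)_+}.$$

It rises from the classical value at $\eta=0$ to the random matrix value at $\eta=\alpha$ (Theorem 2).

In one direction, this removes most of the hypothesis. Once predictions are clipped to the range of the labels, a one-sided bound on an expected trace suffices. No anisotropic law, independence of coordinates or bound on eigenfunctions is needed. For the exponents in Table 1, accuracy $n^{-0.21}$ would be enough.

In the other direction, no smaller accuracy exponent suffices, for any algorithm. The obstruction is a family of rare features that barely changes the spectrum. For $0<\eta<\alpha<1$ and $\eta\le 1/2$, these features can also be hidden from the training-set diagnostics of Wei et al., including generalized cross-validation (GCV); see Theorem 5. The example satisfies the anisotropic law in mean for bounded tasks, but not in every direction, so it does not contradict their theorem.

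### 1.1 Related Work

The exponent $\alpha$ appears in the analyses of Spigler et al. (2020) and Bordelon et al. (2020). Cui et al. (2021) describe its crossover to $\alpha/(1+\alpha)$, the rate of Caponnetto and De Vito (2007), as label noise is added to a Gaussian design. Our crossover occurs without noise.

Rigorous learning curves are known under conditions on the features. Cheng and Montanari (2022) assume independent sub-Gaussian coordinates or convex concentration. Misiakiewicz and Saeed (2024) assume concentration of the low-degree features and of the high-degree kernel matrix. Cheng et al. (2024) and Long et al. (2024) obtain noiseless rates from regularity of the eigenfunctions or from weighted sampling. These are sufficient conditions. To our knowledge, the minimax rate implied by a given accuracy of the Marchenko–Pastur law has not been determined.

The closest work is that of Jun et al. (2019). For bounded kernels, they bound the risk of a randomized clipped ridge estimator by the approximation error plus a multiple of $\mathbb E\log\det(I+\hat\Sigma/\lambda)/N$. This essentially gives the upper bound at our endpoint $\eta=0$. We replace their log-determinant by its *deviation from the random matrix prediction*, and show that the resulting rate is sharp for every $\eta\in[0,1)$.

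Several ideas in our proofs have antecedents. Yaskov (2016) shows, for isotropic data, that the Marchenko–Pastur law is equivalent to concentration of certain quadratic forms; Lemma 6 is a quantitative relative of one direction. The predicted log-determinant is the classical Shannon transform (Tulino and Verdú, 2004), and Dereziński et al. (2020) link effective regularization to determinants. Varying the sample size and ridge together is used by Cheng and Montanari (2022) and Patil and Du (2023). Our leave-one-out step follows Zhang (2003). Unseen rare features are the mechanism behind the learning curves of Hutter (2021).

## 2. Preliminaries

### 2.1 Ridge Regression under Power Laws

We use the model of Wei et al., in infinite dimension so that power laws can hold at every scale. The covariate $x\in\ell^2$ has second moment $\Sigma=\sum_i\lambda_iv_iv_i^\top$, with $\operatorname{Tr}\Sigma\le1$. The label is $y=\beta^\top x\in[-1,1]$. Vectors such as $\beta$ may have infinite norm: when $w^\top\Sigma w<\infty$, the series $w^\top x$ converges in $L^2$.

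Fix $\gamma>0$ and $\delta<1$ with $\alpha=\gamma+\delta>0$. We assume that, in some eigenbasis,

$$A^{-1}\le i^{1+\gamma}\lambda_i\le A,\qquad A^{-1}\le i^{\delta}(\beta^\top v_i)^2\le A. \tag{1}$$

Given $N$ independent samples with data matrix $X$, let $K=XX^\top$ and $\hat\Sigma=X^\top X/N$. Let $\hat\lambda_1,\dots,\hat\lambda_N$ be the eigenvalues of $K/N$. The ridge estimator $\hat\beta_\lambda$ minimizes $\frac1N\sum_i(y_i-w^\top x_i)^2+\lambda\|w\|^2$, and $\hat\beta_0$ is its limit as $\lambda\downarrow0$. We write $\bar f_\lambda(x)$ for $\hat\beta_\lambda^\top x$ clipped to $[-1,1]$.

The risk of a predictor is $\mathcal R(f)=\mathbb E_{x,y}(y-f(x))^2$. The approximation error is

$$L(\lambda)=\inf_w\big\{\mathbb E(y-w^\top x)^2+\lambda\|w\|^2\big\}.$$

Constants implicit in $\lesssim$ and $\asymp$ depend only on $\gamma,\delta,\eta$ and $A$.

### 2.2 The Random Matrix Predictions

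Let $d(\kappa)=\sum_i\lambda_i/(\lambda_i+\kappa)$. The effective regularization $\kappa=\kappa(\lambda,N)$ is the positive solution of

$$N\lambda=\kappa\,(N-d(\kappa)). \tag{2}$$

Put $G=(K+N\lambda I)^{-1}$. The *averaged* and *anisotropic* Marchenko–Pastur laws are the approximations

$$\operatorname{Tr}G=\frac1N\sum_{i=1}^N\frac1{\hat\lambda_i+\lambda}\approx\frac1\kappa,\qquad \hat F_w:=(Xw)^\top G(Xw)\approx F_w:=w^\top\Sigma(\Sigma+\kappa I)^{-1}w .$$

The omniscient risk estimate and the GCV estimator are

$$\mathcal R^\lambda_{\rm omni}=\frac{\partial\kappa}{\partial\lambda}\,\kappa^2\,\beta^\top\Sigma(\Sigma+\kappa I)^{-2}\beta,\qquad \mathrm{GCV}_\lambda=\frac{N\|GX\beta\|^2}{(\operatorname{Tr}G)^2}.$$

Wei et al. estimate $\gamma$ from $\operatorname{Tr}K^{-1}\asymp N^{1+\gamma}$ and $\delta$ from $\hat F_\beta\asymp\kappa^{-(1-\delta)/(1+\gamma)}$. They test their hypothesis by checking that $\hat F_\beta$ is the same function of $\operatorname{Tr}G$ at different sample sizes.

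## 3. The Accuracy That a Scaling Law Needs

We state the main theorem and outline its upper bound here. The full argument is in Appendix A, and the lower bound is proved in Appendix B.

### 3.1 The Averaged Hypothesis

**Hypothesis 1 (Averaged law with accuracy $\eta$).** For every sample size $n\ge1$ and every $\lambda>0$,

$$\mathbb E\,\frac1n\sum_{i=1}^n\frac{\lambda}{\hat\lambda_i+\lambda}\le\frac{\lambda}{\kappa(\lambda,n)}+An^{-\eta}.$$

At $\eta=0$ this holds for every distribution. For every $\eta<1/2$, and a suitable $A$, it follows from the averaged half of Hypothesis 6 of Wei et al., taken over all $\lambda>0$. Indeed, their error bound multiplied by $\lambda$ is $n^{-1/2+o(1)}(\lambda/\kappa)\sqrt{\partial\kappa/\partial\lambda}$, and $1\le\partial\kappa/\partial\lambda\le\kappa/\lambda$. Their exceptional event contributes negligibly, since the average is at most $1$.

### 3.2 The Threshold Theorem

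Let $\mathcal P_\eta$ be the class of distributions in Section 2.1 that satisfy (1) and Hypothesis 1.

**Theorem 2.** *Let $\gamma>0$, $\delta<1$, $\alpha=\gamma+\delta>0$ and $0\le\eta<1$, and let $A$ be a sufficiently large constant. For all large $N$,*

$$\inf_{\hat f}\ \sup_{\mathcal P_\eta}\ \mathbb E\,\mathcal R(\hat f)\asymp N^{-\rho},\qquad\rho=\frac{\alpha}{1+(\alpha-\eta)_+},$$

*where the infimum is over all learning algorithms. The rate is attained by $\bar f_\lambda$ for a deterministic $\lambda\asymp N^{-\rho(1+\gamma)/\alpha}$ that does not depend on the distribution.*

In particular, the averaged law with accuracy $n^{-1/2}$ guarantees the rate $N^{-\alpha}$ if and only if $\alpha\le1/2$.

To prove the upper bound, we measure the error of the law through the log-determinant. Let $K_n$ be the kernel matrix of $n$ samples, and set

$$\Phi(n,r)=\mathbb E\log\det(I+K_n/r),\qquad J(n,d)=n\log\frac n{n-d}-d .$$

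For an integer $n>d=d(\kappa)$, define the *defect*

$$\Delta(n,\kappa)=\log\det(I+\Sigma/\kappa)+J(n,d)-\Phi\big(n,\kappa(n-d)\big).$$

The first two terms are the random matrix prediction for the third. Finally, put

$$M(\kappa)=\lceil2d(\kappa)\rceil+2,\qquad D(\kappa)=\Delta(M(\kappa),\kappa).$$

The first step is an oracle inequality in which the defect takes the place of the effective dimension.

**Proposition 3.** *Let $(x,y)$ have any distribution with $\mathbb E\|x\|^2<\infty$ and $|y|\le1$. Let $\lambda>0$ and $\kappa=\kappa(\lambda,N)$. If $N\ge2M(\kappa)$, then*

$$\mathbb E\,\mathcal R(\bar f_\lambda)\le64\,L(\lambda)+\frac{16\,(D(\kappa)+1)}{N}.$$

The second step bounds the defect.

**Proposition 4.** *Suppose that $\operatorname{Tr}\Sigma\le1$, that $\lambda_i\le Ai^{-1-\gamma}$, and that Hypothesis 1 holds with $0\le\eta<1$. Then $D(\kappa)\lesssim1+\kappa^{-(1-\eta)/(1+\gamma)}$.*

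With $\lambda=m^{-1-\gamma}$, these give risk $O(m^{-\alpha}+m^{1-\eta}/N)$, provided $m$ is at most a small multiple of $N$. Optimizing $m$ gives the exponent $\rho$.

*Heuristic for Proposition 3.* Treat $n$ as continuous, and increase $r=\kappa(n-d)$ with it so that $\kappa$ stays fixed. For a fresh point $x$, let

$$u=\big(1+x^\top(X^\top X+rI)^{-1}x\big)^{-1}.$$

Write $q=n/(n-d)$ and $h(s)=s-1-\log s\ge0$. Then

$$\frac{d\Phi}{dn}\approx-\mathbb E\log u-q(1-\mathbb Eu)=\mathbb E\,h(qu)-h(q),\qquad \frac{\partial J}{\partial n}=-h(q),$$

so $d\Delta/dn\approx-\mathbb E\,h(qu)$. The defect at a small sample size therefore bounds the total probability of high-leverage points, those with small $u$, over all larger sample sizes. On the other points, test error is comparable to training error. Lemma 6 makes this calculation rigorous.

## 4. Rare Features Evade the Random Matrix Diagnostics

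### 4.1 The Construction

Let $0\le\eta\le\alpha$ with $\eta<1$. The coordinates of $x$ are arranged in levels $j=1,2,\dots$, with parameters

$$\mu_j=c\,2^{-j(1+\gamma)},\qquad b_j=c\,2^{-j\alpha/2},\qquad \ell_j=\lceil2^{j(1-\eta)}\rceil,\qquad p_j=c\,2^{-j\alpha}/\ell_j .$$

A coordinate $k$ at level $j$ equals $\sqrt{\mu_j}\,\zeta_k$, where $\zeta_k$ has variance one. There are two kinds.

- **Dense coordinates.** Level $j$ has $2^j$ of these. Their $\zeta_k$ are independent uniform signs. One of them, denoted $k_j$, carries signal.
- **Rare coordinates.** Level $j$ has $\ell_j$ of these, each active with probability $p_j$. At most one rare coordinate is active across all levels. An active coordinate has $\zeta_k=\pm p_j^{-1/2}$ with a uniform sign, and an inactive one is zero. The rare part is independent of the dense part.

Given amplitudes $a_j\in(0,\frac12]$ and signs $\omega_k$, the label is

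$$y=\sum_jb_j\zeta_{k_j}+\sum_j\ \sum_{k\text{ rare at level }j}a_j\omega_k\sqrt{p_j}\,\zeta_k .$$

Choose $c\le\frac14$ so small that $\operatorname{Tr}\Sigma\le1$, $\sum_j\ell_jp_j\le\frac12$ and $\sum_jb_j\le\frac14$. Then $|y|\le1$.

Level $j$ is an eigenspace of $\Sigma$ of dimension $\asymp2^j$, and it carries label variance $\asymp2^{-j\alpha}$. Choose its basis so that the projection of $\beta$ has equal coordinates. Then (1) holds. Since $\mu_j/p_j\asymp2^{j(\delta-\eta)}$, the features are bounded whenever $\delta\le\eta$. This includes the range $\delta<0$ observed by Wei et al.

The rare coordinates make up a fraction $\asymp n^{-\eta}$ of the first $n$ eigenvectors, which limits their effect on the spectrum. But those at level $j$ appear only after about $1/p_j\asymp2^{j(1+\alpha-\eta)}$ samples, whereas the random matrix model learns that level after about $2^j$ samples.

### 4.2 What the Diagnostics Report

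**Theorem 5.** *Let $\gamma>0$, $\delta<1$, $0<\eta<\alpha<1$ and $\eta\le\frac12$. The distribution above with $a_j=1/(2j)$ and $\omega_k=1$ has the following properties.*

1. *For all large $N$, all $\lambda\ge0$ and all deterministic $w$ with $|w^\top x|\le1$ almost surely,*
$$\mathbb E\,|\operatorname{Tr}G-1/\kappa|+\mathbb E\,|\hat F_w-F_w|\lesssim N^{-\eta}/\kappa .$$
2. *Along every deterministic sequence $\lambda_N\ge0$ tending to zero, $\hat F_\beta/F_\beta\to1$ and $\mathrm{GCV}_\lambda/\mathcal R^\lambda_{\rm omni}\to1$ in probability. Moreover, $\inf_\lambda\mathcal R^\lambda_{\rm omni}\asymp N^{-\alpha}$.*
3. *With probability tending to one,*
$$\inf_{\lambda\ge0}\mathcal R(\hat\beta_\lambda)\ge\inf_{\lambda\ge0}\mathcal R(\bar f_\lambda)\gtrsim N^{-\alpha/(1+\alpha-\eta)}(\log N)^{-2}.$$

On this distribution, the two power laws used to fit $\gamma$ and $\delta$ hold in probability with the true exponents. The diagnostic curves coincide in the limit, and GCV agrees with the omniscient estimate. The predicted scaling exponent is nevertheless wrong. Taking $\eta$ small brings the exponent in part 3 arbitrarily close to the classical one.

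## 5. Discussion

For bounded labels, the averaged Marchenko–Pastur law guarantees a scaling law exactly when its error is no larger in order than the risk being predicted. Evidence for the random matrix explanation should therefore address the *rate* at which the law becomes accurate. The proof also suggests a direct check that needs no labels: the fraction of training points whose ridge leverage is at least $7/8$. Its expectation is the probability bounded in (6) below.

Two restrictions remain. First, the upper bound concerns clipped predictions. For the unclipped estimator, our argument controls the error only away from high-leverage test points. Second, the anisotropic law in Theorem 5 fails for the unbounded task $w^\top x=\zeta_k$ when $k$ is a sufficiently rare coordinate. The all-directions hypothesis of Wei et al. excludes such features, but their diagnostics test only $w=\beta$.

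## A. Analysis of Clipped Ridge Regression (Proofs for Section 3)

### A.1 An Auxiliary Lemma

Fix $\kappa>0$ and write $d=d(\kappa)$. For integers $n\ge2(d+1)$, put

$$r_n=\kappa(n-d),\qquad q_n=\frac{n+1}{n-d}\le2,\qquad u_n=\Big(1+x_{n+1}^\top\Big(\sum_{i\le n}x_ix_i^\top+r_nI\Big)^{-1}x_{n+1}\Big)^{-1}.$$

Recall that $h(s)=s-1-\log s$.

**Lemma 6.** *Suppose that $\mathbb E\|x\|^2<\infty$. For all integers $M'\ge M\ge2(d+1)$,*

$$\Delta(M',\kappa)\le\Delta(M,\kappa)+1\qquad\text{and}\qquad\sum_{n\ge M}\mathbb E\,h(q_nu_n)\le\Delta(M,\kappa)+1 .$$

*Proof.* By the Schur complement formula,

$$u_n=\frac{\det(I+K_n/r_n)}{\det(I+K_{n+1}/r_n)}=r_n\big[(K_{n+1}+r_nI)^{-1}\big]_{n+1,n+1}.$$

The first expression gives $\Phi(n+1,r_n)-\Phi(n,r_n)=-\mathbb E\log u_n$. The second, with exchangeability, gives

$$\partial_r\Phi(n+1,r_n)=-(n+1)(1-\mathbb Eu_n)/r_n .$$

Since $\Phi$ is convex in $r$ and $r_{n+1}-r_n=\kappa$,

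$$\Phi(n+1,r_{n+1})-\Phi(n,r_n)\ge-\mathbb E\log u_n-q_n(1-\mathbb Eu_n)=\mathbb E\,h(q_nu_n)-h(q_n). \tag{3}$$

Next, $-\partial_sJ(s,d+1)=h\big(s/(s-d-1)\big)$. This decreases in $s$ and equals $h(q_n)$ at $s=n+1$. Hence

$$h(q_n)\le J(n,d+1)-J(n+1,d+1). \tag{4}$$

Let $e_n=J(n,d+1)-J(n,d)=\int_d^{d+1}\frac{s}{n-s}\,ds$, so that $0\le e_n\le1$. Together, (3) and (4) say that

$$\Delta(n+1,\kappa)+e_{n+1}+\mathbb E\,h(q_nu_n)\le\Delta(n,\kappa)+e_n. \tag{5}$$

Summing (5) proves the first claim.

For the second, it remains to show that $\liminf_n\Delta(n,\kappa)\ge0$. We have $J\ge0$. Concavity of $\log\det$ gives $\Phi(n,r_n)\le\log\det(I+n\Sigma/r_n)$, and the right side tends to $\log\det(I+\Sigma/\kappa)$. ∎

### A.2 Proof of Proposition 3

Let $M=M(\kappa)$. By (2), $r_N=N\lambda$.

On the event $u_n\le\frac18$ we have $h(q_nu_n)\ge h(\frac14)>\frac12$. The probability of this event is nonincreasing in $n$, because adding a sample and increasing $r_n$ both decrease the inverse matrix in the definition of $u_n$. Summing over $M\le n\le N$ in Lemma 6 gives

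$$\mathbb P\big(u_N\le\tfrac18\big)\le\frac{2(D(\kappa)+1)}{N-M+1}\le\frac{4(D(\kappa)+1)}N. \tag{6}$$

Now minimize $\sum_{i\le N+1}(y_i-w^\top x_i)^2+N\lambda\|w\|^2$ over $w$. By the Sherman–Morrison formula, the residual at the last point is $u_N(y_{N+1}-\hat\beta_\lambda^\top x_{N+1})$. The residuals are exchangeable, and their sum of squares is at most the objective at any fixed $w$. Therefore

$$\mathbb E\big[u_N^2\,(y_{N+1}-\hat\beta_\lambda^\top x_{N+1})^2\big]\le L(\lambda).$$

Clipping does not increase the loss, so the event $u_N>\frac18$ contributes at most $64L(\lambda)$ to the expected risk. On its complement the clipped loss is at most $4$, and (6) applies. ∎

### A.3 Proof of Proposition 4

Fix $n$ and regard $\Delta$ as a function of $r=n\lambda=\kappa(n-d(\kappa))$, which increases with $\kappa$. The first two terms of $\Delta$ can be written as

$$\log\det(I+\Sigma/\kappa)+n\log(n\kappa/r)-n+r/\kappa .$$

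The partial derivative of this expression in $\kappa$ vanishes by (2). Thus Hypothesis 1 gives

$$r\,\frac{d\Delta}{dr}=n\Big(\frac\lambda\kappa-\mathbb E\,\frac1n\sum_{i=1}^n\frac\lambda{\hat\lambda_i+\lambda}\Big)\ge-An^{1-\eta}.$$

Take $n=M(\kappa)$. Doubling $\kappa$ multiplies $r$ by at most $4$, since $n\ge2d(\kappa)$. Integrate over this range, and then apply Lemma 6 at $2\kappa$, using $M(\kappa)\ge M(2\kappa)$:

$$D(\kappa)\le\Delta(M(\kappa),2\kappa)+A(\log4)M(\kappa)^{1-\eta}\le D(2\kappa)+1+A(\log4)M(\kappa)^{1-\eta}.$$

For $\kappa\ge1$ we have $J(M(\kappa),d)\le d\le1$ and $\log\det(I+\Sigma/\kappa)\le1$, so $D(\kappa)\le2$. For $\kappa<1$ we have $M(\kappa)\lesssim\kappa^{-1/(1+\gamma)}$. Iterating the recursion gives a geometric sum, because $\eta<1$. ∎

### A.4 Proof of the Upper Bound in Theorem 2

Let $m=c_0N^{\rho/\alpha}\le c_0N$ and $\lambda=m^{-1-\gamma}$. Since $\kappa\ge\lambda$, we have $d(\kappa)\le d(\lambda)\lesssim m$. So $N\ge2M(\kappa)$ for a small constant $c_0$ and large $N$.

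By (1), $\delta<1$ and $\alpha>0$,

$$L(\lambda)=\sum_i\frac{\lambda\lambda_i}{\lambda+\lambda_i}(\beta^\top v_i)^2\lesssim\lambda\sum_{i\le m}i^{-\delta}+\sum_{i>m}i^{-1-\alpha}\lesssim m^{-\alpha}.$$

Propositions 3 and 4 now give $\mathbb E\,\mathcal R(\bar f_\lambda)\lesssim m^{-\alpha}+m^{1-\eta}/N\lesssim N^{-\rho}$. ∎

## B. Analysis of the Construction (Lower Bounds and Proofs for Section 4)

### B.1 Notation

Throughout, $N$ is large, and all estimates are uniform in $r=N\lambda\ge0$.

Let $z_k\in\mathbb R^N$ contain the sample values of $\zeta_k$, and let $\nu_k$ be the corresponding eigenvalue. Then $K=\sum_k\nu_kz_kz_k^\top$. Let $K_0$ be the sum over dense coordinates, and let $G_0=(K_0+rI)^{-1}\succeq G$. A superscript $(k)$ or $(k,l)$ means that those columns are deleted, if present.

Put

$$\phi_k(s)=\frac{\nu_ks}{1+\nu_ks},\qquad\psi(s)=rs+\sum_k\phi_k(s),$$

and define $\psi_0$ using dense coordinates only. Define $t$ and $t_0$ by $\psi(t)=\psi_0(t_0)=N$. Then $t=1/\kappa$.

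Splitting the sums at $\nu_ks=1$ gives $s\psi'(s)\asymp\psi(s)\asymp rs+\min(s,s^{1/(1+\gamma)})$, and the same for $\psi_0$. Consequently,

$$t\asymp t_0\asymp\min(N/r,N^{1+\gamma}),\qquad \psi'(s)\asymp\psi_0'(s)\asymp N/t\quad\text{for }s\asymp t. \tag{7}$$

Let $j_N$ be the first level with $p_j\le1/(2N)$. Then

$$2^{j_N}\asymp N^{1/(1+\alpha-\eta)},\qquad\ell_{j_N}\asymp N^{1-\rho},\qquad\ell_{j_N}p_{j_N}\asymp N^{-\rho}. \tag{8}$$

We also use the following elementary bound. If $z\in\mathbb R^N$ has independent centered entries with unit variance and fourth moments at most $m_4$, then for any fixed symmetric $B$,

$$\operatorname{Var}(z^\top Bz)\le2m_4N\|B\|^2. \tag{9}$$

### B.2 Auxiliary Lemmas

The first lemma treats the dense part. It allows more general entries than signs, which we need when $\eta>\alpha$.

**Lemma 7.** *Suppose that the dense $\zeta_k$ are independent and symmetric, with unit variance and sub-Gaussian norm bounded by an absolute constant. Then*

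$$\mathbb E\|G_0^{(k,l)}\|^4\lesssim(t/N)^4,\qquad\operatorname{Var}(\operatorname{Tr}G_0)\lesssim t^2/N,\qquad|\mathbb E\operatorname{Tr}G_0-t_0|\lesssim t/N .$$

*Proof.* An $m\times N$ matrix with independent, centered, isotropic, sub-Gaussian rows has least singular value at least $\sqrt m-C(\sqrt N+s)$ with probability at least $1-2e^{-s^2}$. Here $C$ depends only on the sub-Gaussian norm (Vershynin, 2018, Theorem 4.6.1).

Apply this to the remaining dense columns of any level with $2^j\ge C'N$. It gives $\|G_0^{(k,l)}\|\lesssim2^{j\gamma}$ with probability at least $1-2e^{-c'2^j}$. Summing over these levels bounds the fourth moment by $O(N^{4\gamma})$. The norm is also at most $1/r$, so (7) proves the first claim.

Let $\xi_k^0=z_k^\top G_0^{(k)}z_k$. For dense $k$, the Sherman–Morrison formula gives

$$0\le\operatorname{Tr}G_0^{(k)}-\operatorname{Tr}G_0\le\|G_0^{(k)}\|\min(1,\nu_k\xi_k^0).$$

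Since $\xi_k^0\le\|G_0^{(k)}\|\,\|z_k\|^2$ with independent factors, the right side has $L^2$ norm $O(\phi_k(t)\,t/N)$. The Efron–Stein inequality and $\sum_k\phi_k(t)\le N$ prove the second claim.

Write $\bar t=\mathbb E\operatorname{Tr}G_0\lesssim t$. The preceding estimates and (9) give, for dense $k$,

$$\bar t\le\mathbb E\xi_k^0\le\bar t+Ct/N,\qquad\mathbb E(\xi_k^0-\bar t)^2\lesssim t^2/N .$$

Taking the expected trace of $(K_0+rI)G_0=I$ gives

$$N=r\bar t+\sum_{k\text{ dense}}\mathbb E\,\phi_k(\xi_k^0).$$

By concavity, $N\le\psi_0(\bar t+Ct/N)$. Hence $\bar t\ge t_0-Ct/N$, and in particular $\bar t\asymp t$.

For the other direction, the remainder in the first-order expansion of $\phi_k(\xi)$ at $\bar t$ is, for $\xi\ge0$,

$$-\frac{\nu_k^2(\xi-\bar t)^2}{(1+\nu_k\bar t)^2(1+\nu_k\xi)}\ge-\phi_k(\bar t)\,\frac{(\xi-\bar t)^2}{\bar t^{\,2}} .$$

The linear term has nonnegative expectation at $\xi=\xi_k^0$. So $N\ge(1-C/N)\psi_0(\bar t)$, and (7) gives $\bar t\le t_0+O(t/N)$. ∎

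We now add the rare coordinates.

**Lemma 8.** *For the construction of Section 4.1, $|t-t_0|\lesssim tN^{-\eta}$ and $\mathbb E\operatorname{Tr}(G_0-G)\lesssim tN^{-\eta}$. The second bound also holds for $G_0^{(k)}-G^{(k)}$.*

*Proof.* Since $t\lesssim N^{1+\gamma}$,

$$N-\psi_0(t)\lesssim\sum_j2^{j(1-\eta)}\min\big(1,(N/2^j)^{1+\gamma}\big)\lesssim N^{1-\eta}.$$

With (7), this proves the first bound.

Let $R$ be the number of distinct rare coordinates active in the sample. By (8),

$$\mathbb ER\le\sum_j\ell_j\min(1,Np_j)\lesssim N^{1-\rho}\le N^{1-\eta},$$

where we used $\rho-\eta=(\alpha-\eta)(1-\eta)/(1+\alpha-\eta)\ge0$.

The matrix $G_0-G$ has rank at most $R$ and lies between $0$ and $G_0$, so its trace is at most $R\|G_0\|$. These two factors are independent, and Lemma 7 applies. Deleting a column does not affect the argument. ∎

Lemmas 7 and 8 give $|\mathbb E\operatorname{Tr}G-t|\lesssim tN^{-\eta}$. Since $\lambda t\le1$, Hypothesis 1 follows, with small sample sizes absorbed by enlarging $A$. Thus the construction belongs to $\mathcal P_\eta$ for all choices of amplitudes and signs. Without rare coordinates, Lemma 7 alone gives Hypothesis 1 for every $\eta<1$.

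The last lemma is the anisotropic law. Put $f_k=t/(1+\nu_kt)$. For rare $k$, let $\pi_k$ be its activation probability and let $\varepsilon_k=\min(1,(N\pi_k)^{-1/2})$.

**Lemma 9.** *Consider the construction of Section 4.1 with $\eta\le\frac12$. If $w^\top x=\sum_k\theta_k\zeta_k$ and $\sum_k\theta_k^2\le1$, then*

$$\mathbb E|\hat F_w-F_w|\lesssim N^{-\eta}F_w+\sum_{k\text{ rare}}\theta_k^2f_k\varepsilon_k+\sqrt{tF_w/N}.$$

*Proof.* By truncation and Fatou's lemma, we may assume that $\theta$ has finite support. We have

$$\hat F_w=\sum_{k,l}\theta_k\theta_l\,z_k^\top Gz_l,\qquad F_w=\sum_k\theta_k^2f_k .$$

Given all other columns, the entries of $z_k$ are independent and symmetric, with variance at most $2$. For rare $k$, this holds because the total activation probability is at most $\frac12$.

*Diagonal terms.* Let $\xi_k=z_k^\top G^{(k)}z_k\le\xi_k^0$. Conditioning on the other columns and using Lemma 8,

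$$\mathbb E(\xi_k^0-\xi_k)\le2\,\mathbb E\operatorname{Tr}(G_0^{(k)}-G^{(k)})\lesssim tN^{-\eta}.$$

The vector $z_k$ is independent of $G_0^{(k)}$. For dense $k$, (9) gives $\mathbb E|\xi_k^0-\operatorname{Tr}G_0^{(k)}|\lesssim tN^{-1/2}$. For rare $k$, the bound is $O(t\varepsilon_k)$, because $m_4=1/\pi_k$ and both terms are nonnegative with mean $O(t)$. With Lemmas 7 and 8, we obtain

$$\mathbb E|\xi_k-t|\lesssim t\big(N^{-\eta}+\varepsilon_k\mathbf 1_{k\text{ rare}}\big).$$

Finally, $z_k^\top Gz_k=\xi_k/(1+\nu_k\xi_k)$ differs from $f_k$ by at most $f_k|\xi_k-t|/t$. This accounts for the first two terms of the bound.

*Off-diagonal terms.* Negating one column preserves both $G$ and the joint law of the columns. Hence the variables $z_k^\top Gz_l$ for distinct unordered pairs $\{k,l\}$ are orthogonal in $L^2$.

By Sherman–Morrison, $|z_k^\top Gz_l|\le|z_k^\top G^{(k)}z_l|$. Let $W=\|G_0^{(k,l)}\|$, which is independent of $z_l$. Then

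$$\mathbb E(z_k^\top Gz_l)^2\le2\,\mathbb E\|G^{(k)}z_l\|^2\le2\,\mathbb E\big[W\,z_l^\top G^{(k)}z_l\big]\le2\,\mathbb E\big[W\min(\nu_l^{-1},W\|z_l\|^2)\big]\lesssim tf_l/N .$$

Summing with weights $\theta_k^2\theta_l^2$ bounds the second moment of the off-diagonal part by $O(tF_w/N)$. ∎

### B.3 Proof of the Lower Bound in Theorem 2

**Case $\eta\le\alpha$.** Use the construction with $a_j=\frac12$, and draw the signs $\omega_k$ independently and uniformly.

Suppose the test point activates a rare coordinate $k$ that no training point activates. Then $\omega_k$ is independent of everything the learner sees, so its conditional mean squared error is at least $\frac14$. Each rare coordinate at level $j_N$ is unseen with probability at least $1-Np_{j_N}\ge\frac12$. By (8), the risk averaged over $\omega$ is at least $\frac18\ell_{j_N}p_{j_N}\asymp N^{-\rho}$.

**Case $\eta>\alpha$.** Omit the rare coordinates. Choose the level $j$ with $2N\le m:=2^j<4N$, and modify that level as follows.

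Let $B=m^{\alpha/4}$. Define $\tau(s)=s$ for $|s|\le B$ and $\tau(s)=B'\operatorname{sign}(s)$ otherwise. Here $B'^2$ is the second moment of a standard normal conditioned to exceed $B$, so $B'^2\le B^2+2\le3B^2$.

For a unit vector $e\in\mathbb R^m$ and $g\sim\mathcal N(0,I_m)$, let the standardized features at this level be

$$g+\big(\tau(e^\top g)-e^\top g\big)e,$$

and let their contribution to the label be $b_j\tau(e^\top g)$. In an orthonormal basis containing $e$, the coordinates satisfy the assumptions of Lemma 7. Also, $|y|\le\frac14+\sqrt3\,c\le1$. So this distribution belongs to $\mathcal P_\eta$ for every $e$.

Draw $e$ uniformly. With probability $1-o(1)$, the map $\tau$ acts as the identity at all $N$ training points and at the test point. We may therefore compare with the model in which $\tau$ is the identity.

In that model, let $e_\perp$ be the component of $e$ orthogonal to the training vectors $g_1,\dots,g_N$. Replacing $e$ by $e-2e_\perp$ preserves the joint law and everything the learner sees. It changes the test label by $2b_j|e_\perp^\top g_{N+1}|$ in absolute value.

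Since $m\ge2N$, we have $\|e_\perp\|^2\ge\frac12$ with probability at least $\frac12$. Thus every predictor errs by at least $b_j/2$ with probability at least $\frac14\,\mathbb P(|\mathcal N(0,1)|\ge2^{-1/2})>\frac1{10}$. In the bounded model this probability is at least $\frac1{10}-o(1)$. The average risk is therefore $\gtrsim b_j^2\asymp N^{-\alpha}$. ∎

### B.4 Proof of Theorem 5

**Part 1.** The trace estimate follows from Lemmas 7 and 8.

If $|w^\top x|\le1$, then $\sum_k\theta_k^2\le1$, and for rare $k$,

$$|\theta_k|=|\mathbb E[\zeta_k\,w^\top x]|\le\sqrt{\pi_k}.$$

Since $\eta\le\frac12$, we have $\varepsilon_k\le(N\pi_k)^{-\eta}$. Therefore, using $\eta<\alpha$,

$$\sum_{k\text{ rare}}\theta_k^2\varepsilon_k\le N^{-\eta}\sum_j\ell_jp_j^{1-\eta}\lesssim N^{-\eta}\sum_j2^{-j(\alpha-\eta)(1-\eta)}\lesssim N^{-\eta}.$$

Now apply Lemma 9, using $f_k\le t$ and $F_w\le t$.

**Part 2.** Let $\theta$ denote the coefficients of $y$. By (7), $\kappa\asymp\lambda+N^{-1-\gamma}$ and

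$$\frac{\partial\kappa}{\partial\lambda}=\frac N{t\psi'(t)}=\Big(1-\frac1N\sum_k\phi_k(t)^2\Big)^{-1}\asymp1. \tag{10}$$

Summing over levels gives, for $\kappa\le1$,

$$\kappa F_\beta\asymp\kappa^2\sum_k\theta_k^2f_k^2\asymp\kappa^{\alpha/(1+\gamma)}. \tag{11}$$

The middle expression increases with $\kappa$. Hence (10) and (11) give $\inf_\lambda\mathcal R^\lambda_{\rm omni}\asymp N^{-\alpha}$.

Along $\lambda_N\to0$ we have $\kappa\to0$, and $F_\beta\to\infty$ because $\delta<1$. The rare coordinates supply a fraction $O(j^{-2})$ of the contribution of level $j$ to $F_\beta$, and any fixed level contributes $O(1)$. Thus

$$\sum_{k\text{ rare}}\theta_k^2f_k=o(F_\beta).$$

Also, $t/(NF_\beta)\lesssim N^{\alpha-1}\to0$ by (11). Lemma 9 gives $\hat F_\beta/F_\beta\to1$ in probability.

For GCV, regard $\hat F_\beta$ and $F_\beta$ as functions $\hat F(r)$ and $F(r)$. Then

$$\mathrm{GCV}_\lambda=-N\hat F'(r)/(\operatorname{Tr}G)^2,\qquad\mathcal R^\lambda_{\rm omni}=-N\kappa^2F'(r).$$

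By Part 1, it suffices to show that $\hat F'(r)/F'(r)\to1$ in probability. Fix a small $\epsilon>0$ and put $s=\epsilon N\kappa$. Diagonalizing $K$ gives

$$\frac{-\hat F'(r)}{1+s\|G\|}\le\frac{\hat F(r)-\hat F(r+s)}s\le-\hat F'(r),$$

and $\mathbb E[s\|G\|]\lesssim\epsilon$ by Lemma 7.

On the population side,

$$-F'(r)=\frac1N\frac{\partial\kappa}{\partial\lambda}\sum_k\theta_k^2f_k^2\asymp\frac{F(r)}{N\kappa}.$$

By (10), the quantities $\kappa$, $f_k$ and $\partial\kappa/\partial\lambda$ each change by a factor $1+O(\epsilon)$ on $[r,r+s]$. Hence

$$F(r)-F(r+s)=-(1+O(\epsilon))\,sF'(r)\asymp\epsilon F(r).$$

We have shown that $\hat F/F\to1$ at both $r$ and $r+s$, so the ratio of the two difference quotients tends to one in probability. Letting $\epsilon\downarrow0$ proves the claim.

**Part 3.** The first inequality holds because clipping does not increase the loss.

For every $\lambda\ge0$, the vector $\hat\beta_\lambda$ lies in the span of the training points, so it vanishes on unseen rare coordinates. Its clipped prediction does not depend on the sign of such a coordinate. Each unseen rare coordinate at level $j$ therefore contributes at least $a_j^2p_j$ to the risk, simultaneously for all $\lambda$.

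The number of training points with an active rare coordinate at level $j_N$ is binomial with mean at most $\ell_{j_N}/2$. Since $\ell_{j_N}\to\infty$, Chebyshev's inequality shows that at least $\ell_{j_N}/4$ of these coordinates are unseen, with probability tending to one. On that event, (8) gives

$$\inf_{\lambda\ge0}\mathcal R(\bar f_\lambda)\ge\tfrac14a_{j_N}^2\ell_{j_N}p_{j_N}\gtrsim N^{-\rho}(\log N)^{-2}.\qquad∎$$
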